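# Estimating the tail dependence function of a heavy-tailed scale mixture

Claude

*Autonomous unpublished manuscript*

For a regularly varying elliptical distribution, Klüppelberg, Kuhn and Peng showed that only the tail index has to be estimated from the extremes; the rest of the tail dependence function can be obtained from the whole sample. We prove that this does not require ellipticity. Let $X=GW$, where $G$ has tail index $\alpha$ and $W$ is an independent random vector with a finite moment of order $p>\alpha$. Both laws are unknown, and they are not identifiable. Nevertheless, analytic continuation of empirical moment ratios recovers the tail dependence function, up to the value of $\alpha$, at the rate $n^{-(p-\alpha)/(2p-\alpha)+\delta}$ for any $\delta>0$, with no second-order condition. At a centred bivariate elliptical law, the new estimator agrees with the elliptical one up to $O_p(n^{-1/2+\delta})$. For Hall–Welsh type classes in growing dimension, with marginal tails comparable to the tail of the maximum norm, we determine the minimax exponents with and without the mixture assumption. The same estimator attains both, up to an arbitrarily small loss in the exponent.

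*Keywords:* analytic continuation; asymptotic normality; minimax rate; regular variation; scale mixture; tail dependence function

## 1. Introduction

Consider independent copies $X_1,\dots,X_n$ of a random vector $X=(X^{(1)},\dots,X^{(d)})$ with marginal distribution functions $F_1,\dots,F_d$, where $2\le d\le n$. Its *stable tail dependence function* is

$$\ell(x):=\lim_{t\to0}\frac1t\Pr\big(1-F_j(X^{(j)})\le tx_j\text{ for some }j\big).$$

By homogeneity it suffices to estimate $\ell$ on $[0,1]^d$, and $\|\cdot\|_\infty$ denotes the supremum over this cube. For $d=2$, the *tail dependence function* is $\lambda(x,y)=x+y-\ell(x,y)$. The estimator of Huang (1992) counts exceedances of high thresholds. Its bias limits the number of observations that it can use, and Drees and Huang (1998) proved that the resulting rate cannot be improved in general. See Einmahl *et al.* (2012) for arbitrary fixed dimension, Fougères *et al.* (2015) for bias correction under a third-order condition, and Goix *et al.* (2015) and Bücher *et al.* (2026) for finite-sample bounds and high dimensions.

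Klüppelberg *et al.* (2007) found a use for the remaining observations. For an elliptical law, $\lambda$ depends only on the correlation and the tail index, which they estimate through Kendall's tau and Hill's (1975) estimator. They argue that this division between the whole sample and its tail escapes the curse of dimensionality. Their numerical comparisons favour their estimator over Huang's, but their last simulation shows that it is sensitive to departures from ellipticity.

We ask whether the same division is possible without restricting the shape of the tail dependence. We call $X$ a *heavy-tailed scale mixture* if

$$X=GW,\tag{1}$$

where $G>0$ and $W\in\mathbb R^d$ are independent, $\Pr(G>\cdot)$ is regularly varying with index $-\alpha<0$, $\mathrm E\|W\|^p<\infty$ for some $p>\alpha$, and $\Pr(W_j>0)>0$ for all $j$. Write $w_+=\max(w,0)$. By the lemma of Breiman (1965), $\ell=\ell_\alpha$, where

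$$\ell_a(x):=\mathrm E\max_j\frac{x_jW_{j+}^a}{\mathrm EW_{j+}^a},\qquad 0<a<p.\tag{2}$$

Every stable tail dependence function arises in this way. The model contains the centred regularly varying elliptical laws, the skew-$t$ laws with location zero, and the non-independent Gumbel copulas with equal Fréchet margins.

There is no analogue of Kendall's tau in (1). The direction of $X$ generally depends on its length, so the directions in the whole sample do not have the law of the extreme directions. Moreover, $W$ cannot be computed from $X$. Its law is not even identifiable, since an independent factor can be moved between $G$ and $W$.

We have two aims. The first is to show that the curve $a\mapsto\ell_a$ is identifiable, and that near $\alpha$ it can be estimated at a polynomial rate, however slowly the tail of $G$ approaches a power law. The rate is nearly $n^{-1/2}$ if $W$ has all moments. The second is to show that this rate has the best possible exponent, and to quantify the gain in high dimensions when the marginal tails are comparable to the tail of the maximum norm. In that setting, the second-order behaviour of $G$ enters the minimax rate only through a term that is free of $d$.

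The closest earlier results restrict the dependence structure. Klüppelberg *et al.* (2008) and Krajina (2012) treat elliptical copulas. Chatelain *et al.* (2020) use the whole sample for Archimax copulas with a parametric generator, and Zhang *et al.* (2023) obtain minimax rates in linear factor models. The extremal properties of random scale constructions are described by Engelke *et al.* (2019). Our method borrows two ideas from elsewhere: the cross-relation of blind deconvolution (Xu *et al.* 1995), and the use of harmonic measure to control analytic continuation (see Trefethen 2020). Like the elliptical estimator of 2007, ours uses the values of the data rather than their ranks, and it needs a common marginal tail index.

Section 2 defines the estimator and states its properties. Section 3 compares it with Huang's estimator and with the best possible estimator. The proofs are in Section 4.

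## 2. Methodology and main results

Let $\|\cdot\|$ be the maximum norm, $R=\|X\|$ and $\Theta=X/R$. Terms with $R=0$ are read as zero, and we write $Q(f)=\int f\,\mathrm dQ$. Throughout, $X$ is regularly varying: $\Pr(R>\cdot)$ is regularly varying with index $-\alpha$, and the law of $\Theta$ given $R>t$ converges weakly to a *spectral measure* $H$. We assume that $H(\theta_{j+}^\alpha)>0$ for all $j$. Then $\ell=\ell_{H,\alpha}$, where

$$\ell_{Q,a}(x):=Q\Big(\max_j\frac{x_j\theta_{j+}^a}{Q(\theta_{j+}^a)}\Big).$$

Under (1), put $H_a(f):=\mathrm E\{\|W\|^af(W/\|W\|)\}/\mathrm E\|W\|^a$. Then $H=H_\alpha$ and $\ell_a=\ell_{H_a,a}$.

Let $\mathcal F$ consist of the constant $1$ and the functions $\theta\mapsto\max_jy_j\theta_{j+}^a$ on the unit sphere, with $y\in[0,1]^d$ and $a>0$. Write $S_q=\{z\in\mathbb C:0<\operatorname{Re}z<q\}$, and define

$$M_f(z):=\mathrm E\{R^zf(\Theta)\},\qquad M:=M_1,\qquad z\in S_\alpha.$$

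Under (1), the factor $\mathrm EG^z$ cancels from $M_f/M$. The ratio therefore continues beyond $\alpha$, although the moments themselves may be infinite there. This is the property that we shall use.

**Condition F$(p,K)$.** For each $f\in\mathcal F$ there is an analytic function $m_f$ on $S_p$, where $p>\alpha$, such that

$$|m_f|\le K,\qquad m_f(\alpha)=H(f),\qquad M_f\,m_1=M\,m_f\quad\text{on }S_\alpha.\tag{3}$$

We then write $h_f:=m_f/m_1$.

Our first theorem shows that the condition covers both model (1) and the usual nonparametric model with polynomially decreasing bias.

**Theorem 1.** (i) *Under* (1), *Condition* F$(p,K)$ *holds with $K=\mathrm E\|W\|^p/(\mathrm E\|W\|^\alpha)^{p/\alpha}$, and $h_f(a)=H_a(f)$ for $0<a<p$. In particular, the law of $X$ determines $\ell_a$ for all these $a$.*

(ii) *Suppose instead that, for some $\tau>0$ and $c\in[1/K,K]$,*

$$\sup_B\big|t^\alpha\Pr(R>t,\Theta\in B)-cH(B)\big|\le Kt^{-\tau\alpha},\qquad t\ge1,\tag{4}$$

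*the supremum being over Borel sets. Then Condition* F$(p,K')$ *holds for every $p\in(\alpha,(1+\tau)\alpha)$, with $K'$ a continuous function of $(\alpha,\tau,p,K)$.*

We now define the estimator. Put

$$\hat M_f(z):=\frac1n\sum_{i=1}^nR_i^zf(\Theta_i),\qquad \hat M:=\hat M_1,\qquad\varepsilon:=\sqrt{d/n},\qquad L:=\ln(\mathrm e/\varepsilon).$$

The empirical moments have finite variance on the line $\operatorname{Re}z=\sigma$ if $0<2\sigma<\alpha$. On this line we use the norm

$$\|\varphi\|_\sigma:=\int_{\mathbb R}|\varphi(\sigma+\mathrm it)|\,\mathrm e^{-t^2}\mathrm dt.$$

The ratio $h_f$ may have poles between the line and $\alpha$, so we fit its numerator and denominator separately. Given $a>\sigma$ and $f\in\mathcal F$, call a triple $(q,u,v)$ *admissible* if $q\in\{a+j/L:j=1,\dots,\lfloor L^2\rfloor\}$, the functions $u,v$ are analytic on $S_q$, and

$$|u|\le L,\qquad|v|\le L,\qquad v(a)=1,\qquad\|\hat M_fv-\hat Mu\|_\sigma\le L\varepsilon\hat M(\sigma).\tag{5}$$

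Take an admissible triple with the largest $q$, and set $\hat h_f(a):=\operatorname{Re}u(a)$.

Let $\hat c_j$ be this quantity for $f=\theta_{j+}^a$, and let $\hat c=\min_j\hat c_j$. For $x\in[0,1]^d$, define

$$\hat\ell_a(x):=\frac{\hat h_{f_x}(a)}{\hat c},\qquad f_x(\theta):=\max_j\frac{\hat c\,x_j}{\hat c_j}\,\theta_{j+}^a.\tag{6}$$

If the construction fails, for instance because there is no admissible triple or $\hat c\le0$, put $\hat\ell_a(x)=\max_jx_j$. Our upper bounds hold for every choice of the triples, on a measurable event that does not depend on this choice.

The next theorem is the main result.

**Theorem 2.** *Let $0<2\sigma<\alpha<p$, $K\ge1$ and*

$$0<\gamma<\frac{p-\alpha}{2(p-\sigma)}.$$

*There are constants $C,\eta>0$, depending only on these numbers and locally uniform in $\alpha$, with the following property. Suppose that Condition* F$(p,K)$ *holds and that*

$$\mathrm ER^\sigma\ge1/K,\qquad\mathrm ER^{2\sigma}\le K,\qquad\min_jH(\theta_{j+}^\alpha)\ge1/K.\tag{7}$$

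*Then, with probability at least $1-C/L$, simultaneously for all $a$ with $|a-\alpha|\le\eta$,*

$$\|\hat\ell_a-\ell\|_\infty\le C\{(d/n)^\gamma+|a-\alpha|\}.\tag{8}$$

*If* (1) *holds as well, then on the same event and for the same $a$,*

$$\|\hat\ell_a-\ell_a\|_\infty\le C(d/n)^\gamma.\tag{9}$$

For any fixed law, (7) holds with some $K$. If $d$ grows, its last part is a restriction, since it implies $\ell(1,\dots,1)\le K$.

It remains to choose $a$ and $\sigma$. Given an estimator $\hat\alpha$ and a small constant $\kappa>0$, let

$$\hat\ell:=\hat\ell_{\hat\alpha},\quad\text{computed with}\quad\sigma=\kappa\big(\lfloor\hat\alpha/(2\kappa)\rfloor-1\big).\tag{10}$$

A statistician who knew the law of $W$ could use $\ell_{\hat\alpha}$. The following theorem shows how little this knowledge is worth.

**Theorem 3.** *Assume* (1) *with $d$ fixed. Let $\hat\alpha$ be consistent, $\kappa<\alpha/5$ and $0<\gamma<(p-\alpha)/(2p-\alpha+5\kappa)$. Then*

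$$\|\hat\ell-\ell_{\hat\alpha}\|_\infty=o_p(n^{-\gamma}).\tag{11}$$

*Suppose further that*

$$\Pr(W_i=rW_j>0)=0\quad\text{for all }r>0\text{ and }i\ne j,\tag{12}$$

*and that $\sqrt k(\hat\alpha-\alpha)=O_p(1)$, where $k\to\infty$ and $k=O(n^{2\gamma})$. Then*

$$\big\|\sqrt k(\hat\ell-\ell)-\dot\ell\,\sqrt k(\hat\alpha-\alpha)\big\|_\infty=o_p(1).\tag{13}$$

*Here*

$$\dot\ell(x):=\alpha^{-1}\mathrm E\{x_JY_J(\ln Y_J-e_J)\},$$

*where $Y_j=W_{j+}^\alpha/\mathrm EW_{j+}^\alpha$, $e_j=\mathrm E(Y_j\ln Y_j)$, and $J$ maximizes $x_jY_j$.*

To apply this to Hill's estimator, let $Z$ be any norm of $X$, and let $V(y)$ be its $(1-1/y)$-quantile. The standard second-order condition requires that, for some $\beta\le0$ and some function $A(t)\to0$ of constant sign,

$$\lim_{t\to\infty}\frac{\Pr(Z>tx)/\Pr(Z>t)-x^{-\alpha}}{A(t)}=x^{-\alpha}\frac{x^\beta-1}{\beta},\qquad x>0.\tag{14}$$

**Corollary 4.** *Assume* (1) *with $d$ fixed. Let $\hat\alpha$ be Hill's estimator based on the $k$ largest of $Z_1,\dots,Z_n$, where $k\to\infty$ and $k/n\to0$.*

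(i) *Suppose that* (12) *and* (14) *hold, that $p>\alpha-\beta$, and that $\sqrt kA(V(n/k))\to\mathcal K\in\mathbb R$. If $\kappa$ is small enough, then, in the supremum norm,*

$$\sqrt k(\hat\ell-\ell)\xrightarrow{d}\dot\ell\,Z_0,\qquad Z_0\sim\mathcal N\Big(-\frac{\alpha\mathcal K}{\alpha-\beta},\,\alpha^2\Big).$$

(ii) *Suppose that $d=2$ and $W=\mathbf AU$, with $\mathbf A$ non-singular and $U$ uniform on the unit circle. Let $Z$ be the Euclidean norm of $X$, let $\kappa<\alpha/5$, and put $\hat\lambda(x,y)=x+y-\hat\ell(x,y)$. If $\hat\lambda^{\rm El}$ is the estimator of Klüppelberg et al.* (2007) *with the same $k$, then*

$$\|\hat\lambda-\hat\lambda^{\rm El}\|_\infty=o_p(n^{-\gamma})\quad\text{for every }\gamma<1/2.$$

**Remark 1.** (i) The construction uses neither $p$ nor $K$. For each $q$, (5) is a convex feasibility problem. Theorem 2 remains true if $u$ and $v$ are restricted to polynomials of degree at most $n$ in a conformal map $\zeta$ of $S_q$ onto the unit disc with $\zeta(a)=0$. The problem is then finite-dimensional.

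(ii) The scale variables need not be independent or identically distributed. Let $X_i=G_iW_i$, where the $W_i$ are independent copies of $W$, independent of $(G_1,\dots,G_n)$. Then (9) holds conditionally on the $G_i$, with $K$ at least as large as in Theorem 1(i), provided that (7) holds with $H=H_\alpha$ and with $\mathrm ER^r$ replaced by $n^{-1}\sum_iG_i^r\,\mathrm E\|W\|^r$. No mixing condition is needed.

(iii) Suppose that we observe $\mu+X_i$ with $\mu$ unknown, and centre the data by an estimator with $\hat\mu-\mu=O_p(n^{-1/2})$. If $\alpha>2$ and $\kappa<(\alpha-2)/5$, Theorem 3 remains true. □

## 3. Comparisons and optimality

First, we compare variances at an elliptical law. Put $\lambda=\lambda(1,1)\in(0,1)$. By equation (10) of Klüppelberg *et al.* (2007), Huang's estimator of $\lambda$ has asymptotic variance $\sigma_{\rm Hu}^2=\lambda(1-\lambda)(1-\lambda/2)$. Under the conditions of Corollary 4(i), their elliptical estimator and ours both have asymptotic variance $\alpha^2\dot\ell(1,1)^2$. They compared the two variances graphically. The following bound proves their conclusion.

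**Proposition 5.** *In the setting of Corollary* 4(ii), $\ \alpha^2\dot\ell(1,1)^2\le\lambda(1-\lambda)^2<\sigma_{\rm Hu}^2$.

Second, we compare $\hat\ell$ with all other estimators. Fix $0<\alpha_1<\alpha_2$ and $0<\tau\le s$. In the manner of Hall and Welsh (1984), we define two classes of laws on $\mathbb R^d$ with tail index $\alpha\in[\alpha_1,\alpha_2]$.

The nonparametric class $\mathcal P_d(\tau,K)$ consists of the laws that satisfy (4) and $\min_jH(\theta_{j+}^\alpha)\ge1/K$.

The mixture class $\mathcal S_d(\tau,s,K)$ consists of the laws (1) such that, for some $c\in[1/K,K]$ and all $t\ge1$,

$$|t^\alpha\Pr(G>t)-c|\le Kt^{-\tau\alpha},\qquad\mathrm E\|W\|^{(1+s)\alpha}\le K,\qquad\min_j\mathrm EW_{j+}^\alpha\ge1/K.\tag{15}$$

We shall see that $\mathcal S_d(\tau,s,K)\subset\mathcal P_d(\tau,K^2)$. We say that $\alpha$ is known if a class is restricted to $\alpha=\alpha_1$. Define the rate $r_n$ by the following table.

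| Class | $\alpha$ unknown | $\alpha$ known |
|---|---|---|
| $\mathcal P_d(\tau,K)$ | $(d/n)^{\tau/(2\tau+1)}$ | $(d/n)^{\tau/(2\tau+1)}$ |
| $\mathcal S_d(\tau,s,K)$ | $n^{-\tau/(2\tau+1)}+(d/n)^{s/(2s+1)}$ | $(d/n)^{s/(2s+1)}$ |

**Theorem 6.** (i) *Let $d/n\to0$ and $\delta>0$. Let $\hat\alpha$ be Hill's estimator based on the $k=\lfloor n^{2\tau/(2\tau+1)}\rfloor$ largest $R_i$, or let $\hat\alpha=\alpha$ if $\alpha$ is known. If $\kappa$ is small enough, then in each of the four cases*

$$\|\hat\ell-\ell\|_\infty=O_p(r_{n,\delta})$$

*uniformly over the class, where $r_{n,\delta}$ is $r_n$ with the exponent of $d/n$ reduced by $\delta$.*

(ii) *If $K$ is large enough, there is $c_*>0$ such that, in each of the four cases and for all $2\le d\le n$,*

$$\inf_{\tilde\ell}\ \sup\ \Pr\big(\|\tilde\ell-\ell\|_\infty\ge c_*r_n\big)\ge1/8.$$

*The infimum is over all estimators and the supremum is over the class.*

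(iii) *For estimators that depend only on the componentwise ranks, the bound in* (ii) *holds over $\mathcal S_d(\tau,s,K)$ with $r_n=n^{-\tau/(2\tau+1)}$, even when $\alpha$ is known.*

Thus the tail of $G$ affects the rate for scale mixtures only through a one-dimensional problem. For example, take $\tau=1/4$, the value for a Student distribution with eight degrees of freedom, together with $s>1$ and $d\sim\sqrt n$. Then $\hat\ell$ converges at the rate $n^{-1/6}$ over the mixture class, exactly as for $d=2$. Over the nonparametric class, no estimator does better than $n^{-1/12}$. The same $\hat\ell$ nearly attains this last rate too, so it does not have to be told which model holds.

Finally, let $d$ be fixed and $s>\tau$. If $\alpha$ is known, $\hat\ell$ is polynomially faster in the worst case than every rank-based estimator. If $\alpha$ is unknown, the rate cannot be improved, and the gain is the one-dimensional limit in Corollary 4. These comparisons are asymptotic. We have not optimized the constants or studied the finite-sample behaviour numerically.

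## 4. Proofs

**Proof of Theorem 1.** (i) Rescale $G$ and $W$ so that $\mathrm E\|W\|^\alpha=1$, and put

$$m_f(z)=\mathrm E\{\|W\|^zf(W/\|W\|)\}.$$

This function is analytic on $S_p$. By Lyapunov's inequality, $K\ge1$ and $|m_f(z)|\le K^{\operatorname{Re}z/p}\le K$. Independence gives $M_f(z)=m_f(z)\,\mathrm EG^z$ on $S_\alpha$, and (3) follows. The function $a\mapsto H_a(f)=h_f(a)$ is real analytic on $(0,p)$ and equals $M_f/M$ on $(0,\alpha)$. It is therefore determined by the law of $X$, and so is $\ell_a$.

(ii) Let $T_f(t)=\mathrm E\{f(\Theta)\mathbf I(R>t)\}$. Since $0\le f\le1$, (4) gives $|T_f(t)-cH(f)t^{-\alpha}|\le Kt^{-(1+\tau)\alpha}$ for $t\ge1$. For $z\in S_\alpha$ we have $M_f(z)=z\int_0^\infty t^{z-1}T_f(t)\,\mathrm dt$, that is,

$$M_f(z)=\mathrm E\{(R\wedge1)^zf(\Theta)\}+\frac{cH(f)z}{\alpha-z}+z\int_1^\infty t^{z-1}\{T_f(t)-cH(f)t^{-\alpha}\}\,\mathrm dt.$$

The first term and the last integral are analytic on $S_p$, where they are bounded by $1$ and $K/((1+\tau)\alpha-p)$ respectively. Hence

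$$m_f(z):=\frac{(1+\alpha)^2}{c\alpha}\,\frac{\alpha-z}{(1+z)^2}\,M_f(z)$$

extends to a bounded analytic function on $S_p$ that satisfies (3) with a constant $K'$ of the stated kind. □

**Proof of Theorem 2.** Constants $C$ may change from line to line, but they depend only on $\sigma,\alpha,p,K,\gamma$. All the choices below can be made uniformly for $\alpha$ in a small interval. We may assume that $L$ exceeds any such constant, since otherwise the assertion is empty for large $C$.

*Step 1: the sampling error.* Let $P$ be the law of $X$ and $P_n$ the empirical measure. Put

$$\Delta(z):=2\sup_{b\in(0,\infty]^d}\big|(P_n-P)\{R^z\mathbf I(\Theta\le b)\}\big|,$$

where $\Theta\le b$ is meant componentwise. A function $f=\max_jy_j\theta_{j+}^a$ equals $1-\int_0^1\mathbf I(f\le r)\,\mathrm dr$, and each set $\{f\le r\}$ with $r>0$ has the form $\{\theta\le b\}$. Hence

$$\sup_{f\in\mathcal F}|\hat M_f(z)-M_f(z)|\le\Delta(z).$$

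Lower orthants have Vapnik–Chervonenkis dimension $d$. For $\operatorname{Re}z=\sigma$, the real and imaginary parts of $R^z\mathbf I(\Theta\le b)$ therefore form classes with envelope $R^\sigma$ and uniform entropy integral at most $C\sqrt d$. By the maximal inequality for such classes (van der Vaart and Wellner 1996, Theorems 2.6.4 and 2.14.1),

$$\mathrm E\Delta(\sigma+\mathrm it)\le C(d\,\mathrm ER^{2\sigma}/n)^{1/2}\le C\varepsilon,\qquad t\in\mathbb R.$$

By Fubini's theorem, Markov's inequality and $\varepsilon\le1/L$, the event

$$\Omega:=\Big\{\|\Delta\|_\sigma\le\frac{L\varepsilon}{16K^2},\ \ \Delta(\sigma)\le\frac1{2K}\Big\}$$

has probability at least $1-C/L$. From now on we work on $\Omega$, where (7) gives $1/(2K)\le\hat M(\sigma)\le2K$.

*Step 2: the selected strip is wide.* Fix $p'\in(\alpha,p)$ with $(p'-\alpha)/(p'-\sigma)>2\gamma$. By Cauchy's estimate, the derivatives of the $m_f$ are uniformly bounded near $\alpha$. Since $m_1(\alpha)=1$, we can choose $\eta$ so small that $|a-\alpha|\le\eta$ implies $\sigma<a<p'$ and

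$$|m_1(a)|\ge1/2,\qquad\sup_{f\in\mathcal F}|h_f(a)-H(f)|\le C|a-\alpha|.\tag{16}$$

The functions $u_0=m_f/m_1(a)$ and $v_0=m_1/m_1(a)$ are bounded by $2K\le L$. They satisfy $v_0(a)=1$ and $M_fv_0=Mu_0$. Consequently,

$$\|\hat M_fv_0-\hat Mu_0\|_\sigma\le4K\|\Delta\|_\sigma\le\tfrac12L\varepsilon\hat M(\sigma).\tag{17}$$

So $(q,u_0,v_0)$ is admissible for every grid point $q\le p$. For large $L$ there is a grid point in $(p',p]$. The selected triple $(q,u,v)$ therefore has $q>p'$.

*Step 3: the cross-relation.* Put $D:=m_fv-m_1u$. This function is analytic on a neighbourhood of the strip $\sigma\le\operatorname{Re}z\le p'$, and

$$|D|\le2KL,\qquad D(a)=m_1(a)\{h_f(a)-u(a)\}.\tag{18}$$

By (3), $MD=m_1(M_fv-Mu)$ on the line $\operatorname{Re}z=\sigma$. It follows from (5) that

$$\|MD\|_\sigma\le K\{L\varepsilon\hat M(\sigma)+2L\|\Delta\|_\sigma\}\le3K^2L^2\varepsilon.\tag{19}$$

*Step 4: continuation to $a$.* We use Hirschman's form of the three-lines theorem (Stein and Weiss 1971, Chapter V, Lemma 4.2). Let $\varphi$ be analytic on a neighbourhood of the strip $\sigma\le\operatorname{Re}z\le b$, with $|\varphi|\le1$ on the strip. Then, for $\sigma<a<b$,

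$$\ln|\varphi(a)|\le\int_{\mathbb R}\ln|\varphi(\sigma+\mathrm it)|\,\Pi_{a,b}(t)\,\mathrm dt,\tag{20}$$

where

$$\Pi_{a,b}(t)=\frac{\sin\pi\xi}{2(b-\sigma)\{\cosh(\pi t/(b-\sigma))-\cos\pi\xi\}},\qquad\xi=\frac{a-\sigma}{b-\sigma}.$$

This kernel is positive and continuous, with total mass $(b-a)/(b-\sigma)$.

The factor $M$ in (19) may have zeros, so we first bound its logarithm on average. By (7) and Lyapunov's inequality, $|M|\le K$ for $\sigma\le\operatorname{Re}z\le2\sigma$, and $M(3\sigma/2)\ge K^{-3/2}$. Apply (20) to $M/K$ at the point $3\sigma/2$, with $b=2\sigma$. Since $\ln(K/|M|)\ge0$, we obtain, for every $T>0$,

$$\int_{-T}^T\ln\frac K{|M(\sigma+\mathrm it)|}\,\mathrm dt\le\frac{\frac52\ln K}{\min_{|t|\le T}\Pi_{3\sigma/2,\,2\sigma}(t)}.\tag{21}$$

By the choice of $p'$, we can fix $T$ and $w_0>2\gamma$, and decrease $\eta$, so that

$$w:=\int_{-T}^T\Pi_{a,p'}(t)\,\mathrm dt\in[w_0,1]\qquad\text{whenever }|a-\alpha|\le\eta.$$

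For these $a$, the kernel $\Pi=\Pi_{a,p'}$ is bounded by a constant. Apply (20) to $D/(2KL)$ and discard the non-positive contribution of $|t|>T$. With all integrands evaluated at $\sigma+\mathrm it$, this gives

$$\ln\frac{|D(a)|}{2KL}\le\int_{-T}^T\ln\frac{|MD|}{2K^2L}\,\Pi\,\mathrm dt+\int_{-T}^T\ln\frac K{|M|}\,\Pi\,\mathrm dt.$$

By Jensen's inequality and (19), the first integral is at most

$$w\ln\Big(\frac1w\int_{-T}^T\frac{|MD|}{2K^2L}\,\Pi\,\mathrm dt\Big)\le w\ln(CL\varepsilon).$$

By (21), the second is at most $C$. Thus $|D(a)|\le CL^2\varepsilon^{w_0}\le C\varepsilon^{2\gamma}$.

The meromorphic function $h_f$ is real on $(0,\alpha)$, and hence at $a$. Therefore (16) and (18) give

$$\sup_{f\in\mathcal F}|\hat h_f(a)-h_f(a)|\le C(d/n)^\gamma.\tag{22}$$

*Step 5: the tail dependence function.* Let $Q$ be a probability measure on the unit sphere such that

$$c_j:=Q(\theta_{j+}^a)\ge\frac1{2K}\ \text{ for all }j,\qquad\delta_Q:=\sup_{f\in\mathcal F}|\hat h_f(a)-Q(f)|\le\frac1{4K}.$$

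Then $\hat c\ge1/(4K)$ and $f_x\in\mathcal F$. By (6),

$$\|\hat\ell_a-\ell_{Q,a}\|_\infty\le\frac{\delta_Q}{\hat c}+\max_j\Big|\frac1{\hat c_j}-\frac1{c_j}\Big|\le12K^2\delta_Q.\tag{23}$$

We have $\sup_{0\le r\le1}|r^a-r^\alpha|\le C|a-\alpha|$. Together with (7), (16) and (22), this shows that $Q=H$ meets both requirements when $\eta$ is small and $L$ is large. It also gives

$$\delta_H\le C\{(d/n)^\gamma+|a-\alpha|\},\qquad\|\ell_{H,a}-\ell_{H,\alpha}\|_\infty\le C|a-\alpha|.$$

Hence (8) follows from (23). Under (1) we have $H_a(f)=h_f(a)$. Then $Q=H_a$ also meets both requirements, with $\delta_Q\le C(d/n)^\gamma$, and (9) follows. □

**Proof of Theorem 3.** If $|\hat\alpha-\alpha|\le\kappa$, the number $\sigma$ in (10) is one of the two multiples of $\kappa$ in $(\alpha/2-5\kappa/2,\ \alpha/2-\kappa/2]$. Both satisfy $0<2\sigma<\alpha$ and $2(p-\sigma)<2p-\alpha+5\kappa$. By Theorem 1(i), we may apply Theorem 2 to each of them, with an exponent slightly larger than $\gamma$. Since (9) holds simultaneously in $a$, we may put $a=\hat\alpha$. This proves (11).

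Let $Y_j(a)=W_{j+}^a/\mathrm EW_{j+}^a$. On a compact neighbourhood of $\alpha$ in $(0,p)$, this is continuously differentiable in $a$, with $|Y_j'(a)|\le C(1+\|W\|^p)$. Also, $Y_j'(\alpha)=\alpha^{-1}Y_j(\ln Y_j-e_j)$.

Fix $(a,x)$. By (12), almost surely either $\max_jx_jY_j(a)$ is attained at a unique index $J$, or all the $x_jY_j(a)$ and $x_jY_j'(a)$ vanish. In both cases the maximum is differentiable in $a$ with derivative $x_JY_J'(a)$, and this expression is continuous at $(a,x)$. By dominated convergence, $\partial_a\ell_a(x)$ exists, is jointly continuous, and equals $\dot\ell(x)$ at $a=\alpha$. Uniform continuity on compact sets now gives

$$\|\ell_a-\ell_\alpha-(a-\alpha)\dot\ell\|_\infty=o(|a-\alpha|).$$

Together with (11), this proves (13). □

**Proof of Corollary 4.** (i) By Theorem 3.2.5 of de Haan and Ferreira (2006) and the delta method, $\sqrt k(\hat\alpha-\alpha)\xrightarrow{d}Z_0$. The function $|A\circ V|$ is regularly varying with index $\beta/\alpha$. Boundedness of $\sqrt kA(V(n/k))$ therefore implies $k=O(n^{2\gamma})$ for every $\gamma>-\beta/(\alpha-2\beta)$. The inequality $p>\alpha-\beta$ is equivalent to

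$$\frac{-\beta}{\alpha-2\beta}<\frac{p-\alpha}{2p-\alpha}.$$

Thus Theorem 3 applies for small $\kappa$.

(ii) Hill's estimator is consistent and $W$ is bounded, so (11) holds for every $\gamma<1/2$. Let $\rho$ be the correlation parameter and $\phi_0=\arccos\rho$. Then

$$\ell_a(x,y)=\frac{\int_{-\pi}^\pi\max\{x(\cos\phi)_+^a,\ y(\cos(\phi-\phi_0))_+^a\}\,\mathrm d\phi}{\int_{-\pi}^\pi(\cos\phi)_+^a\,\mathrm d\phi}.$$

The function $x+y-\hat\lambda^{\rm El}(x,y)$ is obtained from this formula by replacing $a$ with $\hat\alpha$ and $\phi_0$ with $\pi(1-\hat\tau_n)/2$, where $\hat\tau_n$ is the sample Kendall's tau. The latter estimates $\phi_0$ with error $O_p(n^{-1/2})$. Since $(\cos\phi)_+^a$ has total variation $2$ over a period, the numerator is Lipschitz in $\phi_0$ with constant $2$. Hence $x+y-\hat\lambda^{\rm El}$ is uniformly within $O_p(n^{-1/2})$ of $\ell_{\hat\alpha}$, and the assertion follows from (11). □

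**Proof of Remark 1.** (i) Only Step 2 is affected. Take a grid point $q\in(p',p]$, and replace $u_0,v_0$ by the Fejér means of degree $n$ of their power series in $\zeta$. This preserves the bound $2K$ and the values at $a$, and the error is at most $2Kn^{-1}(1-|\zeta|)^{-2}$. Since $(1-|\zeta(\sigma+\mathrm it)|)^{-1}\le C\mathrm e^{C|t|}$, the left-hand side of (17) increases by at most $C\hat M(\sigma)/n$. So (5) still holds for large $L$.

(ii) Condition on the $G_i$, and replace $M_f(z)$ by the conditional mean of $\hat M_f(z)$. This has the common factor $n^{-1}\sum_iG_i^z$, so (3) holds. The symmetrization argument behind the maximal inequality in Step 1 needs only independent summands. Steps 2–5 do not use regular variation.

(iii) Here $\sigma>1$ with probability tending to one. For exponents $a$ near $\alpha$, which are the only ones used, the map $x\mapsto\|x\|^{\sigma+\mathrm it}f(x/\|x\|)$ is locally Lipschitz, with gradient bounded by $C(1+|t|)\|x\|^{\sigma-1}$. Centring therefore changes $\hat M_f(\sigma+\mathrm it)$ by $(1+|t|)O_p(n^{-1/2})$, uniformly in these $f$. After this term is added to $\Delta$, the probability of $\Omega$ still tends to one. □

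**Proof of Proposition 5.** Let $\Phi$ have density proportional to $(\cos\phi)^\alpha$ on $(0,\pi/2)$. Put $I=\mathbf I(\Phi>\phi_0/2)$ and $T=-\alpha\ln\cos\Phi$. The formula for $\ell_a$ in the proof of Corollary 4 gives

$$\lambda=\mathrm EI,\qquad\alpha\dot\ell(1,1)=\operatorname{Cov}(I,T).$$

The density of $T$ is proportional to $\mathrm e^{-t}(\mathrm e^{2t/\alpha}-1)^{-1/2}$. Its second factor decreases, so the hazard rate of $T$ is at least one. Let $\Lambda$ be the cumulative hazard function. Then $\Lambda(T)$ is standard exponential, and $I$, $T$ and $\Lambda(T)-T$ are non-decreasing functions of $T$. Therefore

$$0\le\operatorname{Cov}(I,T)\le\operatorname{Cov}(I,\Lambda(T))=-\lambda\ln\lambda\le\sqrt\lambda\,(1-\lambda).\qquad\square$$

**Proof of Theorem 6.** The first bound in (15) also holds for $0<t<1$, where its left-hand side is at most $\max(1,c)\le K$. Apply it at $t/\|W\|$, multiply by $\|W\|^\alpha\mathbf I(W/\|W\|\in B)$ and take expectations. Since $\tau\le s$, this gives (4) with constants $c\,\mathrm E\|W\|^\alpha$ and $K^2$. Also $H(\theta_{j+}^\alpha)\ge K^{-2}$. Hence $\mathcal S_d(\tau,s,K)\subset\mathcal P_d(\tau,K^2)$.

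*Upper bounds.* By (4), the $(1-1/y)$-quantile of $R$ is $(cy)^{1/\alpha}(1+O(y^{-\tau}))$, uniformly over either class. By the quantile transformation and Rényi's representation, $\alpha/\hat\alpha$ is the mean of $k$ independent standard exponential variables plus a term $O_p((k/n)^\tau)$. Thus $\hat\alpha-\alpha=O_p(n^{-\tau/(2\tau+1)})$ uniformly.

As in the proof of Theorem 3, it suffices to consider two values of $\sigma$, both with $\kappa\le\alpha-2\sigma<5\kappa$. For these, (4) implies the moment bounds in (7) with a uniform constant. By Theorem 1, Condition F holds uniformly, with $p=(1+s)\alpha$ on the mixture class and with $p=(1+\tau')\alpha$, for any fixed $\tau'\in(0,\tau)$, on the nonparametric class. For $p=(1+s)\alpha$,

$$\frac{p-\alpha}{2(p-\sigma)}>\frac s{2s+1+5\kappa/\alpha_1},$$

and similarly with $\tau'$ in place of $s$. Cover $[\alpha_1,\alpha_2]$ by finitely many small intervals, decreasing $p$ slightly so that it is constant on each. Then (i) follows from (8).

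*The lower bound depending on $d$.* Let $\alpha=\alpha_1$ and $\Pr(G>t)=t^{-\alpha}$ for $t\ge1$. Put

$$\nu=\lfloor d/2\rfloor,\qquad N=(64n/\nu)^{1/(2s+1)},\qquad\xi=N^{-s},\qquad b=N^{1/\alpha}.$$

Since $n/\nu\ge2$, we have $\xi/N\le128^{-1/2}<1/8$. Let $\mathbf e_j$ be the coordinate vectors. With each $i\le\nu$ associate the four unit vectors

$$\mathbf e_{2i-1},\qquad\mathbf e_{2i},\qquad\mathbf e_{2i-1}+\mathbf e_{2i},\qquad-\mathbf e_{2i}.$$

For $\omega\in\{0,1\}^\nu$, let the law of $W$ be the sum of the following masses:

- $1/(8\nu)$ at each of these $4\nu$ vectors;
- $1/2-2\xi/N$ at $(1,\dots,1)$;
- for each $i$, mass $\xi/(N\nu)$ at $b$ times each of its first two vectors if $\omega_i=0$, and at $b$ times each of its last two vectors if $\omega_i=1$.

Then $\mathrm E\|W\|^{(1+s)\alpha}\le3$ and $\mathrm EW_{j+}^\alpha\ge1/4$. So the law $P_\omega$ of $GW$ belongs to $\mathcal S_d(\tau,s,4)$.

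Let $\ell^\omega$ be its stable tail dependence function. For $j\le2\nu$, the moment

$$c_0:=\mathrm EW_{j+}^\alpha=\frac12-\frac{2\xi}N+\frac1{4\nu}+\frac\xi\nu\le2$$

depends on neither $j$ nor $\omega$. For a non-empty set $\mathcal I\subset\{1,\dots,\nu\}$ and $x=\sum_{i\in\mathcal I}(\mathbf e_{2i-1}+\mathbf e_{2i})$, (2) gives

$$c_0\,\ell^\omega(x)=\frac12-\frac{2\xi}N+\sum_{i\in\mathcal I}\Big\{\frac3{8\nu}+(2-\omega_i)\frac\xi\nu\Big\}.$$

Take for $\mathcal I$ the larger of the sets $\{i:\omega_i>\omega_i'\}$ and $\{i:\omega_i<\omega_i'\}$. Writing $|\omega-\omega'|$ for the Hamming distance, we get

$$\|\ell^\omega-\ell^{\omega'}\|_\infty\ge\frac{\xi\,|\omega-\omega'|}{4\nu}.\tag{24}$$

If $|\omega-\omega'|=1$, then $P_\omega$ and $P_{\omega'}$ differ only on four rays. On each of these, both densities in the radius $r>1$ are at least $\alpha r^{-\alpha-1}/(8\nu)$, and they differ by $(\xi/\nu)\alpha r^{-\alpha-1}\mathbf I(r>b)$. The Kullback–Leibler divergence is at most the chi-squared divergence, which is at most

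$$4\cdot8\nu\cdot\frac{\xi^2}{\nu^2N}=\frac1{2n}.$$

By Pinsker's inequality, the laws of the two samples have total variation distance at most $1/2$.

Given an estimator $\tilde\ell$, let $\tilde\omega$ minimize $\|\tilde\ell-\ell^\omega\|_\infty$. By Assouad's lemma (Tsybakov 2009, Theorem 2.12), there is an $\omega$ under which $\mathrm E|\tilde\omega-\omega|\ge\nu/4$. Since $|\tilde\omega-\omega|\le\nu$, it follows that $|\tilde\omega-\omega|\ge\nu/8$ with probability at least $1/8$. On this event, (24) and the triangle inequality give

$$\|\tilde\ell-\ell^\omega\|_\infty\ge\frac\xi{64}\ge\frac1{64}\Big(\frac d{192n}\Big)^{s/(2s+1)}.$$

This is the required bound for the mixture class with known $\alpha$. Taking $s=\tau$ and using $\mathcal S_d(\tau,\tau,4)\subset\mathcal P_d(\tau,16)$ gives both bounds for the nonparametric class.

*The lower bound due to $\alpha$.* We use a two-point argument of the kind given by Hall and Welsh (1984). Let $W$ take the values $(1,\frac12,\frac12,\dots,\frac12)$ and $(\frac12,1,\frac12,\dots,\frac12)$ with equal probability. Then $\|W\|=1$, $\mathrm EW_j^a\ge2^{-a}$, and

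$$\ell_a(1,1,0,\dots,0)=\frac2{1+2^{-a}}.$$

The derivative of this expression in $a$ is bounded away from zero on $[\alpha_1,\alpha_2]$.

Now put $\alpha=\alpha_1$, $\xi=c_1n^{-\tau/(2\tau+1)}$, $\alpha'=\alpha+\xi$ and $b=\xi^{-1/(\tau\alpha')}$. For a small constant $c_1>0$ we have $\alpha'\le\alpha_2$, $b>1$ and $b^\xi\le2$. Define $G_0$ and $G_1$ by

$$\Pr(G_0>t)=t^{-\alpha},\qquad\Pr(G_1>t)=\min(t^{-\alpha},\,b^\xi t^{-\alpha'}),\qquad t\ge1.$$

For $t>b$ we have $t^{\alpha'}\Pr(G_1>t)=b^\xi$. For $1\le t\le b$,

$$|t^{\alpha'}\Pr(G_1>t)-b^\xi|=b^\xi-t^\xi\le2\xi\ln(b/t)\le\frac{2\xi}{\tau\alpha'}(b/t)^{\tau\alpha'}\le\frac2{\tau\alpha}\,t^{-\tau\alpha'}.$$

Thus the laws of $G_0W$ and $G_1W$ belong to $\mathcal S_d(\tau,s,K)$ for large $K$. Their stable tail dependence functions differ by at least a constant multiple of $\xi$. Their Kullback–Leibler divergence is

$$b^{-\alpha}\{\xi/\alpha-\ln(1+\xi/\alpha)\}\le\alpha^{-2}\xi^{2+1/\tau}\le\frac1{2n}$$

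for small $c_1$. The laws of the samples therefore have total variation distance at most $1/2$. Under one of them, any estimator errs by at least a constant multiple of $\xi$ with probability at least $1/4$. Since the larger of two terms is at least half their sum, this completes the proof of (ii).

Finally, raise every coordinate of $G_1W$ to the power $\alpha'/\alpha$. This changes neither the ranks nor the stable tail dependence function. The resulting vector is a scale mixture with tail index $\alpha$, and it satisfies (15) with the same constants. The same two-point argument, applied to the ranks, proves (iii). □

## References

Breiman, L. (1965) On some limit theorems similar to the arc-sin law. *Theory Probab. Appl.*, **10**, 323–331.

Bücher, A., Choi, Y., Effertz, K. and Volgushev, S. (2026) Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

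Chatelain, S., Fougères, A.-L. and Nešlehová, J.G. (2020) Inference for Archimax copulas. *Ann. Statist.*, **48**, 1025–1051.

de Haan, L. and Ferreira, A. (2006) *Extreme Value Theory: An Introduction*. New York: Springer.

Drees, H. and Huang, X. (1998) Best attainable rates of convergence for estimators of the stable tail dependence function. *J. Multivariate Anal.*, **64**, 25–47.

Einmahl, J.H.J., Krajina, A. and Segers, J. (2012) An M-estimator for tail dependence in arbitrary dimensions. *Ann. Statist.*, **40**, 1764–1793.

Engelke, S., Opitz, T. and Wadsworth, J. (2019) Extremal dependence of random scale constructions. *Extremes*, **22**, 623–666.

Fougères, A.-L., de Haan, L. and Mercadier, C. (2015) Bias correction in multivariate extremes. *Ann. Statist.*, **43**, 903–934.

Goix, N., Sabourin, A. and Clémençon, S. (2015) Learning the dependence structure of rare events: a non-asymptotic study. *Proc. Mach. Learn. Res.*, **40**, 843–860.

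Hall, P. and Welsh, A.H. (1984) Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.*, **12**, 1079–1084.

Hill, B.M. (1975) A simple general approach to inference about the tail of a distribution. *Ann. Statist.*, **3**, 1163–1174.

Huang, X. (1992) *Statistics of bivariate extremes*. Doctoral thesis, Erasmus University, Rotterdam.

Klüppelberg, C., Kuhn, G. and Peng, L. (2007) Estimating the tail dependence function of an elliptical distribution. *Bernoulli*, **13**, 229–251.

Klüppelberg, C., Kuhn, G. and Peng, L. (2008) Semi-parametric models for the multivariate tail dependence function – the asymptotically dependent case. *Scand. J. Statist.*, **35**, 701–718.

Krajina, A. (2012) A method of moments estimator of tail dependence in meta-elliptical models. *J. Statist. Plann. Inference*, **142**, 1811–1823.

Stein, E.M. and Weiss, G. (1971) *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton, NJ: Princeton University Press.

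Trefethen, L.N. (2020) Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.*, **60**, 901–915.

Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*. New York: Springer.

van der Vaart, A.W. and Wellner, J.A. (1996) *Weak Convergence and Empirical Processes*. New York: Springer.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995) A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.*, **43**, 2982–2993.

Zhang, X., Blanchet, J., Marzouk, Y., Nguyen, V.A. and Wang, S. (2023) Wasserstein-based minimax estimation of dependence in multivariate regularly varying extremes. arXiv:2312.09862.
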